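\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{defin}{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KS}{\operatorname{KS}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Balancing the Joint Distribution of Many Covariates:\\ The Exact Exponent under a Bounded Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close the joint distributions of $p$ covariates can be made, in Kolmogorov--Smirnov distance, in the two arms of an experiment with $n$ units. Treatment probabilities are $1/2$, and units are i.i.d.\ with a covariate density on $[0,1]^p$ bounded uniformly in $p$. If $p/\ln n\to\infty$ and $p=n^{o(1)}$, the smallest expected distance is
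\[
\sqrt{p/n}\;\, n^{-(1+o(1))/(2\log_2(p/\ln n))}.
\]
It is attained by a cube method that balances an explicit list of cross-moments and stops its flight early. By contrast, for $\ln n\ll p\le n$, every stratified or matched-pairs design stays at the order $\sqrt{p/n}$. The same exponent determines the minimax distance to the efficiency bound over outcome regressions of bounded Hardy--Krause variation. With no assumption on the covariates, a cube method still reaches $o(\sqrt{p/n})$ when $p=o((\ln n)^3/(\ln\ln n)^2)$.
\end{abstract}

\section{Introduction}

A researcher who holds baseline data can aim at two kinds of balance. She can equate a few moments of the covariates across arms, or she can try to make their whole joint distribution the same. The second aim protects her against interactions and threshold effects that she did not foresee.

\citet{DHV} make this distinction the basis of their case for the cube method of \citet{DT}. They show that stratification and matched pairs, which pursue the second aim, lose their advantage once the number $p$ of covariates exceeds the logarithm of the sample size $n$. They conclude that joint distributions can be brought together only for a few covariates, and recommend balancing selected moments instead. Their bounds, however, concern the balance of means under particular designs. How well can the joint distribution be balanced by the \emph{best} design, and which design is that?

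We answer this question for the Kolmogorov--Smirnov distance. This is the largest imbalance over all subgroups defined by upper thresholds on the covariates. We keep the upper bound on the covariate density that \citet{DHV} impose. When $\ln n\ll p$ and $p=n^{o(1)}$, the best design improves on complete randomization by the factor
\begin{equation}\label{eq:headline}
n^{-(1+o(1))/(2p^{\ast})},\qquad p^{\ast}=\log_2(p/\ln n).
\end{equation}
Fine stratification in a fixed dimension $p$ gains a factor of about $n^{-1/(2p)}$. In \eqref{eq:headline} the dimension is replaced by a binary logarithm. The factor is attained by a cube method that balances cross-moments, whereas no stratified design gains more than a constant in this range. Balancing well-chosen moments is therefore an optimal way to balance the joint distribution.

The results relate to three lines of work. The first is the theory of experimental design with many covariates. Matched pairs attain the efficiency bound of \citet{Hahn} for fixed $p$ \citep{BRS,Bai}, and the Gram--Schmidt walk balances many linear features \citep{HSSZ}. \citet{Cyt} proves that no design is uniformly efficient over Sobolev classes unless $p=o(\ln n)$. He recovers efficiency in higher dimension for additive and bivariate models. We determine the minimax exponent for a class that contains interactions of every order, and for which uniform efficiency extends to $p=n^{o(1)}$.

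The second is Tusn\'ady's problem, which asks how evenly $n$ points can be two-colored with respect to all boxes. In fixed dimension, the upper bound of \citet{Nik} has recently been matched by \citet{Wei} and \citet{Wen}. These results, like the general bound of \citet{Mat}, have constants that depend on $p$, and they do not describe the range $p\gg\ln n$. We know of no earlier coloring bound of smaller order than that of a random coloring in this range.

The third is the star discrepancy in high dimension, where one chooses the points and there are no colors. Random points achieve the order $\sqrt{p/n}$ \citep{HNWW,Doerr}. \citet{Dick} shows that the power of $n$ cannot be improved by any bound polynomial in $p$, although his lower bound leaves a gap that is a power of $p$. His proof is the closest to our lower bound, since it also uses orthogonal functions indexed by sets of coordinates, in the tradition of \citet{Roth}. In our problem the lower bound must hold for all $2^n$ sign patterns. We obtain both the factor $\sqrt p$ and the constant in the exponent.

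Section \ref{sec:setup} sets out the framework and Section \ref{sec:cube} describes the design. Section \ref{sec:results} states the results on balance and precision, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Setup}\label{sec:setup}

\subsection{Data Generating Process and Assignment Design}

Unit $i\in\{1,\dots,n\}$, $n\ge3$, has potential outcomes $Y_i(0),Y_i(1)$, covariates $X_i=(X_{1i},\dots,X_{pi})'$ and treatment status $D_i\in\{0,1\}$. We write $S_i=2D_i-1$.

\begin{hyp}\label{hyp:iid}
The vectors $(Y_i(0),Y_i(1),X_i)$ are i.i.d.\ with finite second moments.
\end{hyp}

\begin{hyp}\label{hyp:design}
Given $X_1,\dots,X_n$, the allocation $D$ is independent of the potential outcomes and treats each unit with probability $1/2$.
\end{hyp}

\begin{hyp}\label{hyp:dens}
The $X_i$ are i.i.d.\ with a density on $[0,1]^p$ bounded by a constant $\overline C$ that does not depend on $p$.
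\end{hyp}

A \emph{design} is a conditional law of $D$ that satisfies Assumption \ref{hyp:design}. Assumption \ref{hyp:dens} is Assumption 3 of \citet{DHV} without its lower bound on the density. It covers independent covariates with known continuous distributions, after a monotone transformation of each one.

\subsection{Joint Imbalance}

For $t\in\mathbb R^p$, let $f_t(x)=\one\{x_1\le t_1,\dots,x_p\le t_p\}$. We call the corresponding set a \emph{box}.

\begin{defin}[Joint Imbalance]
\[
\KS(D)=\sup_t\left|\frac2n\sum_{i=1}^nS_if_t(X_i)\right|.
\]
\end{defin}

When the arms have equal sizes, $\KS(D)$ is the uniform distance between their empirical distribution functions. For any two nonempty arms, that distance is at most $2\KS(D)$. Our bounds are expressed through
\[
\Lambda=\ln\frac{p}{\ln n},\qquad \kappa=\frac{\ln n}{\Lambda},\qquad\text{so that}\qquad 2^{-\kappa}=n^{-1/\log_2(p/\ln n)}.
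\]

\section{A Cube Method for Joint Balance}\label{sec:cube}

\subsection{Balancing Variables}

A short calculation explains the choice of variables. For a uniform covariate, $\one\{x_j\le t_j\}$ has mean $t_j$ and variance $t_j(1-t_j)$, and $t_j^2+2t_j(1-t_j)\le1$. Multiplying over $j$ shows that the interactions of order $k$ or more in $f_t$ have squared norm at most $2^{-k}$, whatever $p$ is. There are roughly $(p/k)^k$ sets of $k$ covariates, and this number reaches $n$ when $k$ is close to $\kappa$. It remains to represent each interaction by few enough moments.

Fix $\eps\in(0,1)$ and set
\[
\nu=\eps/4,\qquad \beta=2^{1-\nu},\qquad \delta^2=2^{-(1-3\nu)\kappa}.
\]
Define the costs $b(0)=1$ and $b(r)=\beta(1+r^{1/4}/\Lambda)$ for $r\ge1$, and let
\[
\mathcal R=\Big\{r\in\{0,1,2,\dots\}^p:\ \prod_{j=1}^pb(r_j)\le\beta^{(1-\nu)\kappa}\Big\},\qquad q=|\mathcal R|.
\]
Index sets of this product form are common in multivariate approximation \citep{WW}. Let $\Phi$ be the standard normal distribution function and $\psi_0,\psi_1,\dots$ the orthonormal Hermite polynomials. The balancing variables are $Z_i=Z(X_i)$, where
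\[
Z(x)=\Big(\prod_{j=1}^p\psi_{r_j}\big(\Phi^{-1}(x_j)\big)\Big)_{r\in\mathcal R}.
\]
Since $b$ is increasing, balancing $Z$ amounts to balancing the cross-moments of orders $r\in\mathcal R$ of the normal scores $\Phi^{-1}(X_{ji})$. Only the units in $\mathcal A_0=\{i:\|Z_i\|^2\le q/\delta^2\}$ take part in the flight.

\subsection{Flight and Landing}\label{sec:flight}

We record the current treatment probabilities as $(1+\mathbf x_i)/2$, with $\mathbf x\in[-1,1]^n$, and start from $\mathbf x=0$. Let $\mathcal A=\{i\in\mathcal A_0:|\mathbf x_i|<1\}$ be the set of undecided units in the flight. Let $P$ be the orthogonal projection on the vectors $v$ that are supported on $\mathcal A$ and satisfy $\sum_iZ_iv_i=0$. One step of the flight goes as follows.

\begin{enumerate}
\item Let $\mathcal L=\{i\in\mathcal A:1-P_{ii}\le2q/|\mathcal A|\}$. For $i\in\mathcal L$, let $v^i$ be the $i$th column of $P$, and let $\lambda_i^\pm$ be the largest numbers such that $\mathbf x\pm\lambda_i^\pm v^i\in[-1,1]^n$.
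\item Draw $i\in\mathcal L$ with probability $\gamma/(\lambda_i^+\lambda_i^-)$, where $\gamma$ is the normalizing constant.
\item Move to $\mathbf x+\lambda_i^+v^i$ with probability $\lambda_i^-/(\lambda_i^++\lambda_i^-)$, and to $\mathbf x-\lambda_i^-v^i$ otherwise.
\end{enumerate}

The flight stops as soon as $|\mathcal A|\le4q$ or the past values of $\gamma$ add up to at least $T=8\ln(1/\delta)$. In the landing, every remaining unit, including those outside $\mathcal A_0$, is treated independently with its current probability.

Each step is a step of \citet{DT}. It preserves the balancing equations, has mean zero and settles at least one unit, so Assumption \ref{hyp:design} holds. The directions resemble those of the Gram--Schmidt walk \citep{BDGL}. The probabilities in step 2 make the covariance of the move at most $\gamma P$, in the spirit of \citet{LM} and \citet{Ban}. The early stop is a departure from the original algorithm.

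We denote this design by $\Pi_\eps$ when $p\le n^{\eps/32}$. For larger $p$, where only a constant factor can be gained, $\Pi_\eps$ denotes independent coin tosses.

\section{Statistical Properties}\label{sec:results}

\subsection{Balance of the Joint Distribution}

\subsubsection{The Optimal Rate}

\begin{prop}[Joint Imbalance under the Cube Method]\label{prop:up}
Suppose Assumption \ref{hyp:dens} holds and let $\eps\in(0,1)$. There are constants $A,C$, depending only on $\eps$ and $\overline C$, such that if $A\ln n\le p\le n$, then under $\Pi_\eps$
\[
\E[\KS(D)]\le C\sqrt{\frac pn}\;2^{-(1-\eps)\kappa/2}.
\]
\end{prop}

The next result shows that even an exhaustive search over allocations cannot improve the exponent.

\begin{prop}[Lower Bound for All Allocations]\label{prop:low}
Suppose Assumption \ref{hyp:dens} holds and let $\eps\in(0,1)$. There are constants $A,c>0$, depending only on $\eps$ and $\overline C$, such that if $A\ln n\le p\le n$, then with probability at least $1-\eps$
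\[
\min_{d\in\{0,1\}^n}\KS(d)\ge c\sqrt{\frac pn}\;2^{-(1+\eps)\kappa/2}.
\]
\end{prop}

If $p/\ln n\to\infty$ and $p=n^{o(1)}$, then $\kappa\to\infty$. Letting $\eps$ tend to zero slowly gives
\[
\inf_{\Pi}\E[\KS(D)]=\sqrt{\frac pn}\;n^{-(1+o(1))/(2\log_2(p/\ln n))}.
\]
If instead $n^a\le p\le n$ for a fixed $a>0$, then $\kappa$ is bounded and the infimum is of exact order $\sqrt{p/n}$.

\subsubsection{Comparison with Stratification and Matching}

We call a design \emph{stratified} if it partitions the units, using the covariates and possibly external randomness, and then treats a uniformly chosen half of each stratum, independently across strata. In a stratum of odd size, a fair coin decides how to round. This includes coin tosses, complete randomization, strata built from quantiles, and matched pairs for any distance.

\begin{prop}[Joint Imbalance under Stratification]\label{prop:strat}
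Suppose Assumption \ref{hyp:dens} holds. There are constants $A,c,C>0$, depending only on $\overline C$, such that if $A\ln n\le p\le n$, every stratified design satisfies
\[
c\sqrt{p/n}\le\E[\KS(D)]\le C\sqrt{p/n}.
\]
\end{prop}

The barrier at $p\approx\ln n$ found by \citet{DHV} thus applies to every way of forming strata. It does not apply to all designs. When $p$ is a large fixed multiple of $\ln n$, Propositions \ref{prop:up} and \ref{prop:strat} show that $\Pi_\eps$ beats every stratified design by a power of $n$.

\subsection{Variance Reduction}

Let $\widehat\theta=\frac2n\sum_iS_iY_i(D_i)$ be the Horvitz--Thompson estimator of the population average treatment effect. The bound of \citet{Hahn} is
\[
V^\ast=\V\big(\E[Y(1)-Y(0)|X]\big)+2\E\big[\V(Y(1)|X)\big]+2\E\big[\V(Y(0)|X)\big].
\]
For a given design and covariate law, the excess variance $n\V(\widehat\theta)-V^\ast$ depends only on $\mu(x)=\E[(Y(1)+Y(0))/2\,|\,X=x]$; see \citet{Kal} and \citet{Cyt}.

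Let $\mathcal M$ be the set of functions $\int f_t\,dQ(t)$, where $Q$ is a signed measure on $[0,1]^p$ of total variation at most one. Up to continuity conventions, this is the unit ball for Hardy--Krause variation \citep{AD}. Its members may be discontinuous and may involve all the covariates at once. Write $\mathcal V(\Pi)$ for the supremum of the excess variance over $\mu\in\mathcal M$.

\begin{prop}[Minimax Excess Variance]\label{prop:var}
Suppose Assumptions \ref{hyp:iid}--\ref{hyp:dens} hold and let $\eps\in(0,1)$. There are constants $A,c,C>0$, depending only on $\eps$ and $\overline C$, such that if $A\ln n\le p\le n$, then
\[
c\,2^{-(1+\eps)\kappa}\le\inf_\Pi\mathcal V(\Pi)\le\mathcal V(\Pi_\eps)\le C\,2^{-(1-\eps)\kappa},
\]
while $\mathcal V(\Pi)\ge c$ for every stratified design.
\end{prop}

For $\ln n\ll p\le n$, the unadjusted estimator can therefore be made efficient uniformly over $\mathcal M$ if and only if $p=n^{o(1)}$. No linear model for the outcomes is needed.

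\subsection{Arbitrary Covariates}

Assumption \ref{hyp:dens} limits the dependence between covariates. The barrier at $\ln n$ can be passed without it, over a shorter range.

\begin{prop}[Joint Imbalance without Distributional Assumptions]\label{prop:free}
Suppose $p=o\big((\ln n)^3/(\ln\ln n)^2\big)$. For any $X_1,\dots,X_n\in\mathbb R^p$, there are balancing variables and a value of $\delta$ for which the procedure of Section \ref{sec:flight}, applied to all units, gives
\[
\E[\KS(D)\,|\,X_1,\dots,X_n]=o\big(\sqrt{p/n}\big),
\]
uniformly in the covariate values.
\end{prop}

\section{Discussion}\label{sec:disc}

\subsection{Moments or Distributions?}

Stratification balances a subgroup by making sure that few strata straddle its boundary. When $p\gg\ln n$, almost any two units are separated by a fixed share of a suitable family of boxes, so this cannot be done. The cube method needs only that each box be close to a linear space of dimension below $n$. Under Assumption \ref{hyp:dens}, this remains possible for far larger $p$.

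The choice of distance matters. Our results do not contradict the lower bounds of \citet{Cyt} for H\"older and Sobolev classes, which concern different families of test functions.

\subsection{Future Research and Limitations}

The results are asymptotic. The constants are not optimized and we report no simulations, so we make no claim about the gain at a particular sample size. The design $\Pi_\eps$ does not fix the group sizes exactly, and we do not claim for it the bound on mean imbalance of \citet{DHV}. We also do not study inference under it. Two questions remain open: the exact exponent when $p/\ln n$ tends to a finite limit, and the largest $p$ for which Proposition \ref{prop:free} holds.

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\section{Proofs of Propositions}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\eps$ and $\overline C$. The constant $A$ is chosen last. Taking it large makes $\Lambda$, $p$ and $n$ all large. We often use $pe^{-\Lambda}=\ln n=\kappa\Lambda$, and $\kappa\ge1$ for $p\le n$. We identify $f_t$ with the vector $(f_t(X_i))_{i\le n}$.

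Boxes have Vapnik--Chervonenkis dimension $p$. By \citet{Hau}, a set of vectors $f_t$ at mutual Hamming distances at least $un$, $0<u\le1$, has at most $e(p+1)(2e/u)^p$ elements. By Dudley's entropy bound, for any fixed set $H$ of units and independent fair signs $\epsilon_i$,
\begin{equation}\label{eq:vc}
\E\sup_t\Big|\sum_{i\in H}\epsilon_if_t(X_i)\Big|\le C\sqrt{p|H|},
\end{equation}
with $C$ an absolute constant.

\subsection{Proof of the Upper Bound (Proposition \ref{prop:up})}

We also prove that, under $\Pi_\eps$,
\begin{equation}\label{eq:upvar}
\sup_t\E\langle S,f_t\rangle^2\le Cn\,2^{-(1-\eps)\kappa}.
\end{equation}
If $p>n^{\eps/32}$, then $\kappa\le C$, and both claims hold for coin tosses by \eqref{eq:vc} and independence. Let $p\le n^{\eps/32}=n^{\nu/8}$. Lemma \ref{lem:approx} gives $q\le n^{1-\nu/2}$. Also $\delta^{-4}\le4^\kappa\le n^{\nu/8}$ for large $\Lambda$. Hence
\begin{equation}\label{eq:room}
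qp(\ln n)^4\le n\delta^4.
\end{equation}

We bound the quantities $n_0$ and $R$ of Lemma \ref{lem:flight}. Since $\E\|Z_i\|^2\le\overline Cq$, we have $\E n_0\le\overline Cn\delta^2$. For $R$ we use the following consequence of $e^u\le1+2u$ on $[0,1]$. If each of $K$ sums has $n$ independent terms in $[0,B]$ with means at most $\bar\mu$, then the expected maximum of these sums is at most $2n\bar\mu+B\ln K$.

Let $g_t$ be the projection in Lemma \ref{lem:approx}. Its coefficient vector has norm at most one. So the variable $(f_t-g_t)^2(X_i)\one\{i\in\mathcal A_0\}$ is at most $4q/\delta^2$ and has mean at most $\overline C\delta^2$. Round $t\in[0,1]^p$ up to $t'\in\{0,1/n,\dots,1\}^p$. Then $f_t$ and $f_{t'}$ differ only on $\bigcup_j\{t'_j-1/n<x_j\le t'_j\}$, a set of probability at most $\overline Cp/n$. Taking maxima over the $(n+1)^p$ grid points and using \eqref{eq:room},
\[
\E R^2\le2\Big(2\overline Cn\delta^2+\frac{4q}{\delta^2}\,p\ln(n+1)\Big)+2\big(2\overline Cp+p\ln(n+1)\big)\le Cn\delta^2.
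\]
Lemma \ref{lem:flight} and \eqref{eq:room} now give
\[
\E[\KS(D)]\le C\sqrt{p/n}\,\delta\ln(e/\delta),\qquad \E\langle S,f_t\rangle^2\le Cn\delta^2\ln(e/\delta).
\]
Both claims follow because $\delta\ln(e/\delta)\le C\,2^{-(1-4\nu)\kappa/2}$. \hfill$\square$

\subsection{Test Boxes for the Lower Bounds}\label{sec:boxes}

From here to the end of Section \ref{sec:pfstrat}, $\nu$ denotes a number in $(0,1/10]$.

Generate the sample by rejection from i.i.d.\ uniform points $U_1,U_2,\dots$ of $[0,1]^p$, accepting each with probability equal to the density at that point divided by $\overline C$. Let $N=\lceil2\overline Cn\rceil$. By Chebyshev's inequality, the $n$ sample points are among $U_1,\dots,U_N$ with probability at least $1-2/n$. An allocation is then a vector $s\in\{-1,0,1\}^N$ with $n$ nonzero entries.

Split the coordinates into sets $I$ and $J$ with $|I|=\lfloor p/2\rfloor$. For parameters $\omega\ge1$, $L>0$ and $\xi\in(0,1/2]$, put $a=L/|J|$, $m=\omega n/p$ and
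\[
I_i=\{j\in I:U_{ji}>1-\omega/|I|\},\qquad J_i=\{j\in J:U_{ji}>1-a\}.
\]
Let $j(i)$ be the coordinate in $I$ where $U_i$ is largest, so that $j(i)\in I_i$ whenever $I_i\neq\emptyset$. Call point $i$ \emph{regular} if
\begin{itemize}
\item[(a)] $\big||J_i|-L\big|\le\xi L$;
\item[(b)] $1\le|I_i|\le2\omega$;
\item[(c)] at most $m$ points $i'\le N$ have $j(i')=j(i)$.
\end{itemize}
By the inequalities of Chebyshev and Markov, a point is irregular with probability at most $1/(\xi^2L)+C/\omega$, where $C$ depends only on $\overline C$. So if $\omega$ and $\xi^2L$ exceed a constant depending on $\nu$ and $\overline C$, the event
\[
\mathcal E_0=\{\text{the $N$ points contain the sample, and at most $n/4$ of them are irregular}\}
\]
has probability at least $1-2\nu$. We fix such an $\omega$.

For $\sigma\in\{0,1\}^J$ and $\tau\in\{0,1\}^I$, take the box with $t_j=1-a\sigma_j$ on $J$ and $t_j=1-\tau_j\omega/|I|$ on $I$. Its signed count is
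\[
F_s(\sigma,\tau)=\sum_{i\le N}s_i\varphi_i(\sigma)\prod_{j\in I_i}(1-\tau_j),\qquad \varphi_i(\sigma)=\prod_{j\in J_i}(1-\sigma_j).
\]
With $M(s)=\max_{\sigma,\tau}|F_s(\sigma,\tau)|$, the joint imbalance is at least $2M(s)/n$.

\subsection{Proof of the Lower Bound (Proposition \ref{prop:low})}

Let $\nu=\eps/10$, and let $k$ be the smallest even integer with $k\ge(1+\nu)\kappa$. Then $2\le k\le4\kappa$. For a small constant $\rho$, take $L=k/(2\rho)$ and $\xi=\rho^{1/4}$, so that $\xi^2L\ge\rho^{-1/2}$ is large. Since $a\le4e^{-\Lambda}/(\rho\Lambda)$, for large $A$ we have
\begin{equation}\label{eq:a}
a\le\frac{ea}{2\rho}\le e^{-\Lambda}=\frac{\ln n}{p}.
\end{equation}
Let the $\sigma_j$ be independent Bernoulli$(\rho)$ variables, independent of the points. We write $\E_\sigma$ for the expectation over $\sigma$, and $\E_U$ for the expectation over the $J$-coordinates of the points.

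\medskip\noindent\textbf{First step: a mean-square bound.}
Put $\eta_j=(\sigma_j-\rho)/\sqrt{\rho(1-\rho)}$ and $\zeta=\sqrt{\rho/(1-\rho)}$. The products $\eta^u=\prod_{j\in u}\eta_j$, $u\subset J$, are orthonormal, and
\[
\varphi_i=(1-\rho)^{|J_i|}\prod_{j\in J_i}(1-\zeta\eta_j).
\]
Define
\[
h_i=\one\{i\text{ satisfies (a)}\}\,(2\rho/e)^{k/2}\sum_{u\subset J_i,\,|u|=k}\eta^u.
\]
Suppose $i$ satisfies (a). Using $\binom rk\ge(r-k)^k/k!$, $k!\le e\sqrt k\,(k/e)^k$ and $\ln(1-\rho)\ge-\rho/(1-\rho)$, we get
\begin{align*}
\E_\sigma[\varphi_ih_i]&=(2\rho/e)^{k/2}(1-\rho)^{|J_i|}\zeta^k\binom{|J_i|}{k}\\
&\ge\frac1{e\sqrt k}\left[\sqrt{\frac e2}\,(1-\xi-2\rho)\exp\Big(-\frac{1+\xi}{2(1-\rho)}\Big)\right]^k.
\end{align*}
The bracket tends to $2^{-1/2}$ as $\rho\to0$. We fix $\rho$ so small that, for a constant $c_0>0$,
\begin{equation}\label{eq:alpha}
\E_\sigma[\varphi_ih_i]\ge\alpha:=c_0\,2^{-(1+\nu)k/2}.
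\end{equation}
For large $\Lambda$ we have $\alpha\ge c_0n^{-\nu/2}$.

For $i\ne i'$, both $\E_\sigma[\varphi_{i'}h_i]$ and $\E_\sigma[h_{i'}h_i]$ lie between $0$ and $\binom{|J_i\cap J_{i'}|}{k}$. Let $\Omega$ be the sum of these binomial coefficients over ordered pairs $i\neq i'$. By \eqref{eq:a},
\[
\E_U\Omega\le N^2\binom{|J|}ka^{2k}\le N^2\Big(\frac{ea}{2\rho}\Big)^k\le N^2e^{-\Lambda k}\le Cn^{1-\nu}.
\]
Also $\E_U\E_\sigma h_i^2\le(2\rho/e)^k\binom{|J|}ka^k\le1$. By Markov's inequality, there is an event $\mathcal E_1\subset\mathcal E_0$ of probability at least $1-4\nu$ on which
\begin{equation}\label{eq:omega}
\Omega\le4^{-\omega}\alpha n/4,\qquad\sum_i\E_\sigma h_i^2\le Cn.
\end{equation}
On $\mathcal E_1$, for any allocation $s$, the function $h=\sum_is_ih_i$ satisfies $\E_\sigma h^2\le Cn$ and
\[
\E_\sigma[F_s(\sigma,0)h]\ge3\alpha n/4-\Omega\ge\alpha n/2.
\]
By the Cauchy--Schwarz inequality,
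\begin{equation}\label{eq:l2}
\E_\sigma F_s(\sigma,0)^2\ge c\alpha^2n\qquad\text{for all allocations }s.
\end{equation}

Write $\ell=\ln n$, and note that $\alpha\ge c\,2^{-(1+\nu)^2\kappa/2}$. If $\ln p\le\ell^{1/3}$, then $\kappa\ge\ell^{2/3}$ and so $p\le2^{\nu\kappa}$. In that case \eqref{eq:l2} proves the proposition, because $(1+\nu)^2+\nu\le1+\eps$.

From now on, $\ln p>\ell^{1/3}$. It suffices to show that $M(s)\ge c\alpha\sqrt{np}$ for all $s$, on $\mathcal E_1$ minus an event of probability $o(1)$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $p$. We will gain the factor $\sqrt p$ by choosing $\tau$ as a function of $\sigma$.

\medskip\noindent\textbf{Second step: moments of $h_i$ for a fixed $\sigma$.}
Now $\Lambda\ge(\ln p)/2$, so $k\le8\ell^{2/3}$. Therefore $|h_i|\le K:=(e/\rho)^k=n^{o(1)}$ and $e^L=n^{o(1)}$. Call $\sigma$ \emph{central} if $|\sum_j(\sigma_j-\rho)|\le\ell^6\sqrt p$. By Hoeffding's inequality, this fails with probability at most $2e^{-2\ell^{12}}$. For central $\sigma$,
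\[
\sum_j\eta_j=O(\ell^6\sqrt p),\qquad\sum_j\eta_j^2=|J|+O(\ell^6\sqrt p).
\]
We claim that, for central $\sigma$,
\begin{equation}\label{eq:central}
|\E_Uh_i|\le n^{-1/2-\nu/4},\qquad\E_Uh_i^2\le2.
\end{equation}
Both bounds use Cauchy's estimate for coefficients and the inequality
\begin{equation}\label{eq:mod}
|1+z|\le\exp(\operatorname{Re}z+|z|^2/2),\qquad z\in\mathbb C.
\end{equation}

By symmetry, $\E_Uh_i$ is a number in $[0,a^k]$ times the coefficient of $z^k$ in $\prod_{j\in J}(1+z\eta_j)$. This product is bounded by $C$ on the circle $|z|=1/(\ell^6\sqrt p)$. By \eqref{eq:a},
\[
|\E_Uh_i|\le C(\ell^7/\sqrt p)^k=p^{-(1-o(1))k/2}.
\]
Since $k\ln p\ge k\Lambda\ge(1+\nu)\ell$, the first bound follows.

Next, drop the indicator in $h_i$. Then $\E_Uh_i^2$ is at most $(2\rho/e)^k$ times the coefficient of $z_1^kz_2^k$ in
\[
\prod_{j\in J}\big(1+a(z_1+z_2)\eta_j+az_1z_2\eta_j^2\big).
\]
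For $|z_1|=|z_2|=\sqrt{2\rho}$, this product has modulus at most
\[
\exp\big(2\rho L+O(a\ell^6\sqrt p+pa^2)\big)=e^{k+o(1)}.
\]
The coefficient is thus at most $(2\rho)^{-k}e^{k+o(1)}$, which gives the second bound.

\medskip\noindent\textbf{Third step: error terms that do not depend on $s$.}
With probability $1-o(1)$ we have $\max_i|I_i|\le\ell$, since $\Pr(|I_i|>\ell)\le(e\omega/\ell)^\ell$. Condition on $I$-coordinates with this property. For $j\in I$, let $B_j$ be the set of points that satisfy (b), (c) and $j(i)=j$. These sets are disjoint and have size at most $m\le n$. Put $B(i)=\bigcup_{j\in I_i}B_j$, so that $|B(i)|\le\ell m$.

Let $w_i=h_i/\sqrt{Vm}$, where $V=4$ if $p\le\sqrt n$ and $V=K^2$ otherwise. In the first case $|w_i|\le n^{-1/5}$. In the second, $|w_i|\le m^{-1/2}\le1$ and $k\le16$. In both cases $V\le C$. For a set $H$ of points write $w^H=\prod_{i\in H}w_i$, and let
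\[
\bar\varphi_i=(1-\rho)^{|J_i|}\prod_{j\in J_i}(1+\zeta\eta_j)=\prod_{j\in J_i}(1-2\rho+\sigma_j).
\]
Then $0\le\bar\varphi_i\le2^{|J_i|}$, so $\E_U\bar\varphi_i\le e^L$.

We now use the classical majorant argument. Because $\rho\le1/2$, all moments of $\eta_j$ are nonnegative. The $w_i$ and $\bar\varphi_i$ are polynomials in $\eta$ with nonnegative coefficients. Expanding them shows that, for every $s$, every $H$ and every even $d$,
\begin{equation}\label{eq:major}
|\E_\sigma[\varphi_iw^H]|\le\E_\sigma[\bar\varphi_iw^H],\qquad\E_\sigma\Big(\sum_{i\in B_j}s_iw_i\Big)^d\le\E_\sigma\Big(\sum_{i\in B_j}w_i\Big)^d.
\end{equation}
Take $d=2\lceil\ell^{10}\rceil$ and $r_0=\lceil20/\nu\rceil$. Define the nonnegative quantities
\begin{gather*}
\Xi_1=\Pr_\sigma\Big(\max_j\sum_{i\in B_j}w_i^2>1\Big),\qquad\Xi_2=\ell^{-6d}\sum_j\E_\sigma\Big(\sum_{i\in B_j}w_i\Big)^d,\\
\Xi_3=\sum_{r_0<r\le\ell^8}\ \sum_{i\le N}\ \sum_{H\subset B(i),\,|H|=r}\E_\sigma[\bar\varphi_iw^H].
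\end{gather*}
We bound their means by fixing $\sigma$ first, which makes the pairs $(w_i,\bar\varphi_i)$ independent across $i$. Noncentral $\sigma$ contribute at most
\[
2e^{-2\ell^{12}}\big(1+pn^d+\ell^8N^{\ell^8+1}e^L\big)\le e^{-\ell^{12}}
\]
in total. Let $\sigma$ be central.

For $\Xi_1$, the event is impossible if $p>\sqrt n$. Otherwise $\sum_{B_j}w_i^2$ has mean at most $1/2$ by \eqref{eq:central}, and its terms are at most $n^{-2/5}$. By Chernoff's bound it exceeds one with probability at most $\exp(-cn^{2/5})$.

For $\Xi_2$, the mean of $\sum_{B_j}w_i$ is at most one in absolute value by \eqref{eq:central}. The centered sum has $L^d$ norm at most $C\sqrt d$, by Bernstein's inequality if $p\le\sqrt n$ and by Hoeffding's otherwise. The contribution is at most $p(C/\ell)^d$.

For $\Xi_3$, \eqref{eq:central} gives $\ell m|\E_Uw_i|\le n^{-\nu/5}$. Separating the sets $H$ that contain $i$ from the others,
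\[
\sum_{H\subset B(i),\,|H|=r}|\E_U[\bar\varphi_iw^H]|\le2e^Ln^{-\nu(r-1)/5}\le2e^Ln^{-4}\qquad(r>r_0).
\]

Thus $\E_U[\Xi_1+\Xi_2]\le e^{-2\ell^{10}}$ and $\E_U\Xi_3\le1/n$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:xi}
\Xi_1+\Xi_2\le e^{-\ell^{10}},\qquad\Xi_3\le1.
\end{equation}

\medskip\noindent\textbf{Fourth step: choosing $\tau$.}
Fix points for which $\mathcal E_1$ and \eqref{eq:xi} hold, and fix any allocation $s$. Let $G$ be the set of $\sigma$ such that, for all $j\in I$,
\[
\sum_{i\in B_j}w_i^2\le1\qquad\text{and}\qquad\Big|\sum_{i\in B_j}s_iw_i\Big|\le\ell^6.
\]
By \eqref{eq:major} and \eqref{eq:xi}, $\Pr_\sigma(G^c)\le e^{-\ell^{10}}$. We use Riesz products with an imaginary parameter, a device of \citet{Hal}. With $\mathrm i=\sqrt{-1}$, define polynomials in $z$ with real coefficients:
\begin{align*}
y_j(z)&=\frac12+\frac1{8\mathrm i}\Big[\prod_{i\in B_j}(1+\mathrm izs_iw_i)-\prod_{i\in B_j}(1-\mathrm izs_iw_i)\Big],\\
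\Psi(z,\sigma)&=\sum_{i\le N}s_i\varphi_i(\sigma)\prod_{j\in I_i}y_j(z),\qquad\qquad\E_\sigma[\one_G\Psi(z,\sigma)]=\sum_r\theta_rz^r.
\end{align*}
For $\sigma\in G$ and $z\in[-1,1]$, the two products are conjugate and have modulus at most $\sqrt e<2$. So $y_j(z)\in[0,1]$. Then $\Psi(z,\sigma)$ is the mean of $F_s(\sigma,\tau)$ over independent $\tau_j$ with $\Pr(\tau_j=0)=y_j(z)$. Hence
\begin{equation}\label{eq:bounded}
\Big|\sum_r\theta_rz^r\Big|\le M(s)\qquad\text{on }[-1,1].
\end{equation}

The coefficients beyond $r_0$ are negligible. For $\sigma\in G$ and complex $|z|\le2$, \eqref{eq:mod} gives $|y_j(z)|\le e^{3\ell^6}$. So $|\theta_r|\le Ne^{3\ell^7}2^{-r}$, and $\sum_{r>\ell^8}|\theta_r|\le1$. Since the $B_j$ are disjoint, the coefficient of $z^r$ in $\Psi$ has the form
\[
\sum_{i\le N}\ \sum_{H\subset B(i),\,|H|=r}c_{i,H}\,\varphi_iw^H,\qquad|c_{i,H}|\le1,
\]
where the $c_{i,H}$ do not depend on $\sigma$. It is bounded by $N^{r+1}$. Removing $\one_G$ therefore changes the coefficients $\theta_r$, $r\le\ell^8$, by at most $(\ell^8+1)N^{\ell^8+1}e^{-\ell^{10}}\le1$ in total. By \eqref{eq:major} and \eqref{eq:xi},
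\[
\sum_{r>r_0}|\theta_r|\le2+\Xi_3\le3.
\]
By \eqref{eq:bounded}, the polynomial $\sum_{r\le r_0}\theta_rz^r$ is bounded by $M(s)+3$ on $[-1,1]$. Bernstein's inequality for polynomials bounds the derivative at zero by the degree times this maximum. Thus $\theta_1\le r_0(M(s)+3)$.

On the other hand,
\[
\theta_1+1\ge\E_\sigma[\partial_z\Psi(0,\sigma)]=\frac1{2\sqrt{Vm}}\sum_{i\le N}2^{-|I_i|}\sum_{i'\in B(i)}s_is_{i'}\E_\sigma[\varphi_ih_{i'}].
\]
The terms with $i'=i$ are nonnegative. Each regular sample point belongs to its own $B(i)$ and contributes at least $4^{-\omega}\alpha$ to the double sum, by \eqref{eq:alpha}. There are at least $3n/4$ such points. The terms with $i'\ne i$ add up to at most $\Omega$ in absolute value. By \eqref{eq:omega},
\[
\theta_1+1\ge\frac{4^{-\omega}\alpha n}{4\sqrt{Vm}}\ge c\alpha\sqrt{np}.
\]
Since $r_0$ is a constant and $\alpha\sqrt{np}\to\infty$, we obtain $M(s)\ge c\alpha\sqrt{np}$. This holds for all $s$ at once, with probability at least $1-4\nu-o(1)\ge1-\eps$. \hfill$\square$

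\subsection{Proof for Stratified Designs (Proposition \ref{prop:strat})}\label{sec:pfstrat}

As in \citet{Bai}, split each stratum uniformly at random into pairs, with one singleton if its size is odd. The design is then generated by one independent fair sign per pair or singleton. We condition on this finer partition. The upper bound follows from \eqref{eq:vc}, applied to the first members, the second members and the singletons.

For the lower bound, use Section \ref{sec:boxes} with $\nu=1/10$, $\xi=1/2$ and $L=\max(16\kappa,L_0)$, where $L_0$ is a large constant. For large $A$ we have $4ea\le e^{-\Lambda}$. The variable $|J_i\cap J_{i'}|$ is binomial with mean $La$, so
\[
\Pr(|J_i\cap J_{i'}|\ge L/4)\le(4ea)^{L/4}\le n^{-4}.
\]
With probability at least $1/2$, therefore, $\mathcal E_0$ holds and all these intersections are smaller than $L/4$. On this event, at least $n/2$ sample units are regular and have no irregular partner.

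Draw independent Bernoulli$(1/L)$ variables $\sigma_j$ and an independent uniform subset $I'$ of $I$. Call a regular sample unit $i$ \emph{exposed} if $\varphi_i=1$, its partner $i'$ (if any) has $\varphi_{i'}=0$, and $I_i\cap I'=\{j(i)\}$. A regular partner has $|J_{i'}\setminus J_i|\ge L/4$. So each of the $n/2$ units above is exposed with probability at least
\[
(1-1/L)^{3L/2}\big(1-(1-1/L)^{L/4}\big)4^{-\omega}\ge c.
\]
For $\tau$ supported on $I'$, $F_S(\sigma,\tau)$ equals $\sum_{i\text{ exposed}}S_i(1-\tau_{j(i)})$ plus a mean-zero term that depends only on the signs of the other pairs and singletons. The signs of the exposed units are independent. Let $n_j\le m$ be the number of exposed units with $j(i)=j$. Taking expectations over the signs, the inequalities of Jensen and Khintchine give
\[
\E M(S)\ge\frac12\sum_{j\in I'}\E\Big|\sum_{i\text{ exposed},\,j(i)=j}S_i\Big|\ge c\sum_j\sqrt{n_j}\ge\frac c{\sqrt m}\sum_jn_j.
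\]
Averaging over $\sigma$, $I'$ and the points yields $\E M(S)\ge cn/\sqrt m\ge c\sqrt{np}$.

Likewise, the variance of $F_S(\sigma,0)$ over the signs is at least $\sum_jn_j$. Since $\sigma$ is independent of the sample and of the design, this also gives
\begin{equation}\label{eq:stratvar}
\sup_t\E\langle S,f_t\rangle^2\ge cn.
\end{equation}
\hfill$\square$

\subsection{Proof for the Excess Variance (Proposition \ref{prop:var})}

Write
\[
\widehat\theta=\frac1n\sum_i\big(Y_i(1)-Y_i(0)\big)+\frac1n\sum_iS_i\big(Y_i(1)+Y_i(0)-2\mu(X_i)\big)+\frac2n\sum_iS_i\mu(X_i).
\]
Under Assumptions \ref{hyp:iid} and \ref{hyp:design}, the three terms are uncorrelated, and the variances of the first two add up to $V^\ast/n$. The excess variance is thus $\frac4n\E(\sum_iS_i\mu(X_i))^2$, as in Proposition 2.3 of \citet{Cyt}. By Minkowski's inequality,
\[
\mathcal V(\Pi)=\frac4n\sup_t\E\langle S,f_t\rangle^2.
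\]
The upper bound is now \eqref{eq:upvar}, and the claim on stratified designs is \eqref{eq:stratvar}. For an arbitrary design, \eqref{eq:l2} holds with probability at least $1/2$. The law of $\sigma$ does not depend on the sample, so
\[
\sup_t\E\langle S,f_t\rangle^2\ge c\alpha^2n\ge cn\,2^{-(1+\eps)\kappa}.
\]
\hfill$\square$

\subsection{Proof for Arbitrary Covariates (Proposition \ref{prop:free})}

We combine two ideas from the study of set disjointness: shrinking the sets by sampling \citep{BFS} and approximating a conjunction by a Chebyshev polynomial \citep{NS}. \citet{BGK} use a related combination in quantum communication.

Fix $\delta\in(0,1/2)$. For large $n$, we construct $q\le\sqrt n$ balancing variables with $R\le3\delta\sqrt n$. Lemma \ref{lem:flight} then bounds the expected imbalance by $(C\delta\ln(e/\delta)+o(1))\sqrt{p/n}$, with $C$ absolute. The result follows by letting $\delta$ decrease slowly.

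In each coordinate, keep as thresholds $-\infty$ and the order statistics whose rank is a multiple of $\lfloor\delta^2n/p\rfloor+1$. There are at most $2p/\delta^2$ of them. Rounding $t$ down to this grid changes $f_t$ on at most $\delta^2n$ units. A grid box with fewer than $\delta^2n$ units is approximated by zero. Consider any other grid box, with corner $t$, and write $N_v(x)=|\{j:x_j>v_j\}|$.

Draw $m=\lfloor\ln n/(8\ln(1/\delta))\rfloor$ units uniformly with replacement, and let $v$ be their coordinatewise maximum. They all lie in the box with probability at least $\delta^{2m}\ge n^{-1/4}$. Given this, $v\le t$. By exchangeability, a further unit drawn from the box exceeds $v$ in a given coordinate with probability at most $1/(m+1)$. So, with conditional probability at least $1/2$, the average of $N_v$ over the units in the box is at most $2p/m$. In that case at most $\delta^2n$ of these units have
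\[
N_v>u:=2+\lfloor2p/(m\delta^2)\rfloor.
\]
There are at most $(2p/\delta^2)^p$ grid boxes. By a union bound, some list of $\lceil n^{1/3}\rceil$ vectors $v$ contains a suitable vector for each box considered.

A rescaled Chebyshev polynomial $Q$ of degree $d\le C\sqrt u\,\ln(2/\delta)$ satisfies $Q(0)=1$ and $|Q|\le\delta$ on $[1,u]$. Put
\[
g(x)=\one\{N_v(x)\le u\}\,Q(N_t(x)).
\]
Since $N_t\le N_v$, we have $|g|\le\delta$ outside the box. Inside, $g=1$ except on at most $\delta^2n$ units, where $g=0$. Hence $\|f_t-g\|^2\le2\delta^2n$.

Take as balancing variables the products of one indicator $\one\{N_v\le u\}$, with $v$ in the list, and at most $d$ indicators $\one\{x_j>t_j\}$, with $t_j$ in the grid. They span every $g$, so $R\le(1+\sqrt2)\delta\sqrt n$. Their number is at most $\lceil n^{1/3}\rceil(3p^2/\delta^2)^d$. For fixed $\delta$,
\[
d\ln(3p^2/\delta^2)=O\Big(\big(1+\sqrt{p/\ln n}\big)\ln\ln n\Big)=o(\ln n),
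\]
so $q\le\sqrt n$ for large $n$. \hfill$\square$

\section{Lemmas for the Cube Method}

\begin{lem}[Approximation of Boxes by Cross-Moments]\label{lem:approx}
Use the notation of Section \ref{sec:cube}, and let $g_t$ be the projection of $f_t$ on the span of the components of $Z$ in $L^2([0,1]^p)$. If $\Lambda$ exceeds a constant depending only on $\nu$, then
\[
q\le n^{1-\nu/2}\qquad\text{and}\qquad\sup_t\int_{[0,1]^p}(f_t-g_t)^2\le\delta^2.
\]
\end{lem}

\noindent\underline{Proof:}
Define $s$ by $\beta^s=\Lambda e^\Lambda$, so that $s\ge\Lambda$. For large $\Lambda$,
\[
\sum_{r\ge1}\Big(1+\frac{r^{1/4}}\Lambda\Big)^{-s}\le\int_0^\infty\Big(1+\frac{x^{1/4}}\Lambda\Big)^{-\Lambda}dx=\frac{24\Lambda^4}{(\Lambda-1)(\Lambda-2)(\Lambda-3)(\Lambda-4)}\le25.
\]
Therefore
\[
q\le\beta^{s(1-\nu)\kappa}\Big(\sum_{r\ge0}b(r)^{-s}\Big)^p\le n^{1-\nu}\Lambda^\kappa e^{25\kappa}=n^{1-\nu+(25+\ln\Lambda)/\Lambda}\le n^{1-\nu/2}.
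\]

For the second claim, start with one coordinate. Let $t\in(0,1)$ and $h=\Phi^{-1}(t)$, and let $c_r$ be the Hermite coefficients of $\one\{\cdot\le h\}$. Then $c_0=t$ and $\sum_{r\ge1}c_r^2=t(1-t)$. We bound their tail through noise sensitivity, as in \citet{KOS}. For $\varrho\in[0,1)$, the sum $\sum_rc_r^2\varrho^r$ is the probability that two standard normal variables with correlation $\varrho$ are both at most $h$. Its derivative in $\varrho$ is their joint density at $(h,h)$, namely
\[
\frac{e^{-h^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}\le\frac{e^{-h^2/2}}{2\pi\sqrt{1-\varrho}}.
\]
Integrating gives $\sum_rc_r^2(1-\varrho^r)\le e^{-h^2/2}\sqrt{1-\varrho}/\pi$. With $\varrho=1-1/u$ we get $\sum_{r\ge u}c_r^2\le e^{-h^2/2}u^{-1/2}$ for $u\ge1$. Summing over dyadic ranges, $\sum_rr^{1/4}c_r^2\le8e^{-h^2/2}$. Thus
\[
\sum_{r\ge1}b(r)c_r^2\le\beta t(1-t)+16e^{-h^2/2}/\Lambda.
\]
Mills' inequality gives $e^{-h^2/2}\le C(1+|h|)t(1-t)$ with $C$ absolute. Since $\beta<2$, the right side above is at most $2t(1-t)$ when $|h|\le2\sqrt\Lambda$ and $\Lambda$ is large. When $|h|>2\sqrt\Lambda$, it is at most $2t(1-t)+e^{-2\Lambda}$. In all cases, including $t\in\{0,1\}$,
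\[
\sum_{r\ge0}b(r)c_r^2\le t^2+2t(1-t)+e^{-2\Lambda}\le1+e^{-2\Lambda}.
\]
The coefficients of $f_t$ in $p$ dimensions are products of such coefficients. By the definition of $\mathcal R$,
\[
\int(f_t-g_t)^2\le\beta^{-(1-\nu)\kappa}(1+e^{-2\Lambda})^p\le2^{-(1-\nu)^2\kappa}\exp(\kappa\Lambda e^{-\Lambda})\le\delta^2.
\]
\hfill$\square$

\begin{lem}[Flight and Landing]\label{lem:flight}
Fix any covariate values, any $q\ge1$ balancing variables, any set $\mathcal A_0$ and any $\delta\in(0,1)$, and run the procedure of Section \ref{sec:flight}. Let $P_0$ be the initial projection, so that $\|P_0f\|$ is the norm of the least-squares residual of $f$ on $Z$ over $\mathcal A_0$. Put $R=\sup_t\|P_0f_t\|$ and $n_0=n-|\mathcal A_0|$. Then, with $C$ absolute,
\begin{align*}
\sup_t\E\langle S,f_t\rangle^2&\le(T+2)R^2+n\delta^2+4q+n_0,\\
\E\sup_t|\langle S,f_t\rangle|&\le C\sqrt p\,\Big[(R+\delta\sqrt n)\ln\frac e\delta+\sqrt{q+n_0}\Big]+Cp\sqrt q\,(\ln n)^2.
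\end{align*}
\end{lem}

\noindent\underline{Proof:}

\noindent\textbf{First step: one move.}
We have $\sum_{i\in\mathcal A}(1-P_{ii})\le q$, so $|\mathcal L|\ge|\mathcal A|/2$. Since $|\mathcal A|>4q$ during the flight, $P_{ii}\ge1/2$ on $\mathcal L$. The $i$th coordinate then shows that $\lambda_i^++\lambda_i^-\le4$. Hence $\gamma\le4/|\mathcal L|\le2$. The move $\Delta$ has conditional mean zero and conditional covariance
\[
\gamma\sum_{i\in\mathcal L}v^i(v^i)'\preceq\gamma P\preceq\gamma P_0.
\]
The trace of this covariance is $\gamma\sum_{\mathcal L}P_{ii}\ge\gamma|\mathcal A|/4$. The difference between the $i$th basis vector and $v^i$ is supported on $\mathcal A$ and has squared norm $1-P_{ii}\le2q/|\mathcal A|$. So for $f\in[-1,1]^n$,
\[
|\langle\Delta,f\rangle|\le4(1+\sqrt{2q})\le10\sqrt q.
\]

\medskip\noindent\textbf{Second step: the landing.}
Let $W=\sum_{i\in\mathcal A_0}(1-\mathbf x_i^2)\le|\mathcal A|$. By the trace bound, one move reduces $W$ by at least $\gamma W/4$ in conditional mean. So $W\exp(\sum\gamma/4)$, with the sum taken over past moves, is a supermartingale. At the end of the flight, either $W\le4q$ or $\sum\gamma\ge T$. The final position $\mathbf x^\ast$ therefore satisfies
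\begin{equation}\label{eq:energy}
\E\sum_{i=1}^n(1-\mathbf x_i^{\ast2})\le n_0+4q+ne^{-T/4}=n_0+4q+n\delta^2.
\end{equation}
The martingale $\langle\mathbf x,f\rangle$ has total conditional variance at most $(T+2)\|P_0f\|^2$. Together with \eqref{eq:energy}, this proves the first claim.

Let $S'$ be an independent copy of $S$ given $\mathbf x^\ast$, and let $H=\{i:S_i\ne S_i'\}$. Given $\mathbf x^\ast$ and $H$, the variables $(S_i-S_i')/2$, $i\in H$, are independent fair signs. Moreover, $\E|H|$ is half the left side of \eqref{eq:energy}. By Jensen's inequality and \eqref{eq:vc},
\[
\E\sup_t|\langle S-\mathbf x^\ast,f_t\rangle|\le C\sqrt{p(n_0+q+n\delta^2)}.
\]

\medskip\noindent\textbf{Third step: the flight.}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the first step gives
\[
\E e^{\theta\langle\mathbf x^\ast,f\rangle}\le e^{\theta^2(T+2)\|P_0f\|^2}\qquad\text{for }f\in[-1,1]^n,\ |\theta|\le1/(10\sqrt q).
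\]
For a family of $K$ such vectors with $\|P_0f\|\le r$, optimizing over $\theta$ yields
\begin{equation}\label{eq:max}
\E\max_f|\langle\mathbf x^\ast,f\rangle|\le2r\sqrt{(T+2)\ln(2K)}+10\sqrt q\,\ln(2K).
\end{equation}
Let $\mathcal N_l$ be a maximal $2^{-l}\delta\sqrt n$-separated subset of $\{f_t\}$ in Euclidean norm. Haussler's bound gives $\ln(2|\mathcal N_l|)\le Cp(l+\ln(e/\delta))$, and also $|\mathcal N_l|\le(n+1)^p$. For some $l\le C\ln n$ the separation is below one, and then $\mathcal N_l$ contains every $f_t$.

Link each element of $\mathcal N_l$ to a nearest element of $\mathcal N_{l-1}$. Apply \eqref{eq:max} to $\mathcal N_0$ with $r=R$, and to the differences along the links at level $l$ with $r=2^{1-l}\delta\sqrt n$. Summing over the levels,
\[
\E\sup_t|\langle\mathbf x^\ast,f_t\rangle|\le C\sqrt p\,(R+\delta\sqrt n)\ln(e/\delta)+Cp\sqrt q\,(\ln n)^2.
\]
Adding the bound of the second step proves the second claim. \hfill$\square$

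\end{document}
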